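# Continuification control with integral action: fragility to small velocity perturbations and sharp regularity thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional continuification control of a swarm on a ring tolerates velocity perturbations of bounded amplitude and slope, and an integral action has been proposed to remove the residual error. We ask whether this tolerance survives the integral action. For the macroscopic model with a static, smooth, positive target, it does not, whatever the gains. Starting at the target, arbitrarily small perturbations can drive the density through zero, or move almost all the mass into a set that should be almost empty. The same holds for every nonnegative, nonincreasing memory kernel with infinite integral, including fractional integrators. For the proportional-integral law we find the exact regularity that restores robustness. The $L^2$ error stays small under all perturbations that are small in $H^s$ if and only if $s>2$, and the density stays positive under all of them if and only if $s>5/2$. Adding a diffusive term gives both exact rejection of static perturbations and robustness, when amplitude and slope are small.

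## I. Introduction

Continuification control [1] replaces a large group of agents by a partial differential equation, designs a feedback for that equation, and samples the feedback at the agents' positions. It was applied to swarms on a ring in [2].

Maffettone, Porfiri and di Bernardo [3] then studied its robustness. If the velocity is perturbed by a field $d(x,t)$ with $|d|\le D_1$ and $|d_x|\le D_2$, and the proportional gain satisfies $2K_{\rm p}>D_2$, their Theorem 2 bounds the error $e$ from the target density $\rho^{\rm d}$:

$$\limsup_{t\to\infty}\|e\|_{L^2}\le\frac{2D_1\|\rho^{\rm d}_x\|_{L^2}+2D_2\|\rho^{\rm d}\|_{L^2}}{2K_{\rm p}-D_2}.\tag{1}$$

They also suggested integrating the error at every point of the ring, and observed smaller steady-state errors in simulations.

The aim of this paper is to find out whether anything like (1) remains true once the integrator is switched on. For a stable finite-dimensional linear loop, bounded inputs automatically give bounded errors. Here there is one integrator per point, and the answer depends on the spatial regularity of $d$. Take a static, smooth, positive target, start the macroscopic model there, and let $d$ be small in the Sobolev space $H^s$, uniformly in time. For all positive proportional-integral (PI) gains we prove the following.

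| Regularity | $L^2$ error | Density |
|---|---|---|
| $s\le2$ | can be arbitrarily large | can cross zero |
| $2<s\le5/2$ | stays small | can cross zero |
| $s>5/2$ | stays small | stays uniformly close to the target |

Smallness in $H^2$ makes $D_1$ and $D_2$ small, so no bound of the form (1) holds uniformly in time for the PI law. The proportional law belongs to the last row for every $s>3/2$. Integral action therefore costs one derivative.

Later work on continuification is reviewed in [4]. A PI scheme appears in [5], but it is used for distributed density estimation. Input-to-state stability of memoryless density feedback is proved in [6], [7], and finitely many integrators are added to stable PDEs in [8]. Closest in mechanism are Wakaiki's sufficient conditions for polynomial input-to-state stability, which ask for smoother inputs [9], and the decay estimates with loss of regularity in [10], whose energy method we adapt. Our constructions use a background motion as in Coron's return method [11], recover the input from the trajectory as in flatness-based control [12], and use classical Riesz products [13]. We know of no earlier result on the fragility of this loop or on its thresholds.

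Sections II and III give the tools and the model. Section IV proves fragility, Section V proves robustness above the thresholds, and Section VI gives a remedy.

## II. Mathematical preliminaries

**Definition 1 (Norms).** Let $\mathcal S=\mathbb R/2\pi\mathbb Z$ and $\langle k\rangle=(1+k^2)^{1/2}$. For $g=\sum_k\hat g_k\exp(ikx)$ we put
$$\|g\|_s^2=\sum_k\langle k\rangle^{2s}|\hat g_k|^2,$$
with inner product $\langle\cdot,\cdot\rangle_s$. Thus $\|\cdot\|_0$ is the normalized $L^2$ norm. The supremum norm is $\|\cdot\|_\infty$. For a trigonometric polynomial $\psi$ of zero mean we put
$$\mu_j(\psi)=\sum_{k\ne0}\frac{|\hat\psi_k|}{|k|^j},\qquad [\psi]^2=\sup_{M>0}\sum_{M\le|k|\le2M}|\hat\psi_k|^2 .$$

Recall that $\|g\|_\infty\le C\|g\|_s$ for $s>1/2$, and that smooth multipliers and smooth diffeomorphisms act boundedly on $H^s$.

**Lemma 1 (Moser's inequalities [14, Ch. 13]).** *For $s>0$ and $\|u\|_\infty\le1/2$, with $C=C(s)$,*
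$$\|gJ\|_s\le C(\|g\|_s\|J\|_\infty+\|g\|_\infty\|J\|_s),\qquad \Big\|\frac{J}{1+u}\Big\|_s\le C(\|J\|_s+\|J\|_\infty\|u\|_s).$$

The next estimates are also standard. We prove them because we need negative indices.

**Lemma 2 (Transport estimates).** *For $s>3/2$, $|m|\le s-1$ and real smooth $d,g$,*
$$\|dg\|_m\le C_s\|d\|_s\|g\|_m,\qquad |\langle(dg)_x,g\rangle_m|\le C_s\|d\|_s\|g\|_m^2 .$$

*Proof.* The first bound follows from Young's inequality, since $\langle k\rangle^m\langle l\rangle^{-m}\le C\langle k-l\rangle^{s-1}$ and $\sum_j\langle j\rangle^{s-1}|\hat d_j|\le C\|d\|_s$.

For the second, let $\zeta(k)=k\langle k\rangle^{2m}$. Then
$$2\langle(dg)_x,g\rangle_m=\sum_{k,l}i\,(\zeta(k)-\zeta(l))\,\hat d_{k-l}\,\hat g_l\,\overline{\hat g_k}.$$
It suffices to bound on $\ell^2$ the symmetric matrix with entries $|\zeta(k)-\zeta(l)|\langle k\rangle^{-m}\langle l\rangle^{-m}|\hat d_{k-l}|$. Where $\langle k\rangle/\langle l\rangle\in[1/2,2]$, the entries are at most $C|k-l||\hat d_{k-l}|$, and Young's inequality applies. Where $\langle k\rangle>2\langle l\rangle$, we have $|k-l|\ge\langle k\rangle/2$, and the entries are at most $C\langle k-l\rangle^s|\hat d_{k-l}|\langle l\rangle^{1-s}$. This part and its transpose have Hilbert–Schmidt norm at most $C\|d\|_s$. ∎

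## III. Continuification control with memory

As in [3], $N$ agents move on $\mathcal S$ and interact through a bounded kernel $f$. Their density has mass $N$ and is modeled by
$$\rho_t+[\rho(V+d)]_x=q,\qquad V=f*\rho .$$
The control $q$ is deployed as a velocity $U$ with $[\rho U]_x=-q$, which requires $\rho>0$. By a *perturbation* we mean a field $d$ that is piecewise continuous in time with values in $C^\infty(\mathcal S)$.

Throughout, the target $\rho^{\rm d}(x)$ is static, smooth and positive, with mass $N$, and sensing is unlimited. We write $e=\rho^{\rm d}-\rho$, $V^{\rm d}=f*\rho^{\rm d}$ and $V^{\rm e}=f*e$.

**Definition 2 (Memory).** Let $w:(0,\infty)\to[0,\infty)$ be nonincreasing and integrable near $0$, and put
$$(\mathcal Ke)(x,t)=\int_0^tw(t-\tau)e(x,\tau)\,d\tau,\qquad W(t)=\int_0^tw(\tau)\,d\tau .$$
We call $\mathcal K$ an *integral action* if its static gain $W(\infty)$ is infinite.

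The PI law of [3] has $w\equiv K_{\rm i}>0$. Fractional integrators have $w=K_{\rm i}t^{\alpha-1}$ with $0<\alpha<1$. For $K_{\rm p}>0$ we use
$$q=K_{\rm p}e+\mathcal Ke-[eV^{\rm d}]_x-[\rho V^{\rm e}]_x+[\rho^{\rm d}V^{\rm d}]_x.\tag{2}$$
The last term vanishes when the target obeys the reference dynamics assumed in [3], as the uniform density does. Including it lets us treat all static targets. The last three terms sum to $[\rho V]_x$, so
$$e_t=-K_{\rm p}e-\mathcal Ke+[(\rho^{\rm d}-e)d]_x.\tag{3}$$

For given $d$ this equation is linear. Characteristics and Picard iteration give a unique global solution from smooth data, smooth in $x$. We say it starts *from rest* if $e(\cdot,0)=0$. If $\rho^{\rm d}-e$ becomes negative, the controller is demanding an evolution that no motion of agents can produce.

Every target can be reduced to the uniform one. Put
$$\xi=\frac{2\pi}{N}\int_0^x\rho^{\rm d},\qquad \rho=\rho^{\rm d}(1+u),\qquad v=\frac{2\pi}N\rho^{\rm d}d .$$
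As functions of $(\xi,t)$, these satisfy
$$u_t+[(1+u)v]_\xi+K_{\rm p}u+\mathcal Ku=0,\tag{4}$$
and $\|d\|_s\le C_*\|v\|_s$ with $C_*=C_*(s,\rho^{\rm d})$.

For comparison, let $w=0$. Along characteristics, $p=\rho/\rho^{\rm d}$ obeys $\dot p=K_{\rm p}-(K_{\rm p}+v_\xi)p$. Moreover $|v_\xi|\le\Gamma:=D_2+D_1\|\rho^{\rm d}_x/\rho^{\rm d}\|_\infty$. Hence, for $\Gamma<K_{\rm p}$, the proportional law preserves the bounds
$$\frac{K_{\rm p}}{K_{\rm p}+\Gamma}\le\frac{\rho}{\rho^{\rm d}}\le\frac{K_{\rm p}}{K_{\rm p}-\Gamma}.\tag{5}$$

## IV. Fragility of the integral action

A drift of speed $a$ carries the swarm across any pattern stored in the memory. A pattern of wavenumber $k$ then shows up in the density reduced by a factor of order $1/(ak)$. A density error that small can be maintained by a velocity ripple of order $k^{-2}$. Such a ripple can therefore slowly load the memory with a large pattern, which is released when the drift stops.

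### A. Writing a pattern into the memory

**Lemma 3 (Imprinting).** *Let $\mathcal K$ be an integral action and $a,s>0$. There is $C=C(a,s,K_{\rm p},w)$ with the following property. Let $\psi\neq0$ be a real trigonometric polynomial of zero mean with $C\mu_1(\psi)\le1/2$. Then there are a perturbation $v$, a time $t_{\rm f}$ and a function $\lambda:[0,t_{\rm f}]\to[0,1]$ with $\lambda(t_{\rm f})=1$ such that the solution of (4) from rest satisfies*
$$\|u(\cdot,t)-\lambda(t)\psi\|_\infty\le C\mu_1(\psi),\qquad0\le t\le t_{\rm f},\tag{6}$$
*and*
$$\sup_t\|v\|_s\le a+C\big(\|\psi\|_{s-2}+\mu_2(\psi)\|\psi\|_{s-1}\big).\tag{7}$$
*For the PI law and $s=2$, the term $\|\psi\|_0$ in (7) can be replaced by $[\psi]$.*

*Proof.* Let $G$ solve $G'+K_{\rm p}G+\mathcal KG=1$ with $G(0)=0$. Since $G$ is $C^1$ and $G'(0)=1$, it increases strictly on some interval $[0,t_*]$ with $0<t_*\le1$. Put $\phi=\psi/G(t_*)$, and let $\bar k$ be its degree. No constant below depends on $\psi$.

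*Step 1: it suffices to construct a trajectory.* Let $u$ be a real trigonometric polynomial of zero mean whose coefficients are continuous and piecewise $C^1$ on $[0,T]$, with $u(\cdot,0)=0$. Let $\sigma(t)=\pm1$ be piecewise constant, and define the residual
$$R=u_t+a\sigma u_\xi+K_{\rm p}u+\mathcal Ku .$$
Suppose that
$$|\hat u_k(t)|+|\hat R_k(t)|\le C|\hat\phi_k|/|k|\qquad(k\ne0,\ 0\le t\le T),\tag{8}$$
$$\Big\|\phi+\int_0^Tw(t-\tau)u(\cdot,\tau)\,d\tau\Big\|_\infty\le C\mu_1(\phi)\qquad(T\le t\le T+1).\tag{9}$$
By (8), $\|u\|_\infty\le C\mu_1(\psi)\le1/2$ on $[0,T]$. Let $J$ be the zero-mean primitive of $-R$, and set
$$v=a\sigma+\frac J{1+u}\quad(t\le T),\qquad v=0\quad(t>T).\tag{10}$$
Then $[(1+u)v]_\xi=a\sigma u_\xi-R$, so $u$ solves (4) exactly on $[0,T]$. By (8),
$$\|J\|_s\le C\|\psi\|_{s-2},\qquad\|J\|_\infty\le C\mu_2(\psi),\qquad\|u\|_s\le C\|\psi\|_{s-1}.$$
Lemma 1 now gives (7).

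Continue the solution beyond $T$ and put $y(t)=u(\cdot,T+t)-G(t)\phi$. By (8) and (9), $y(0)$ and $y_t+K_{\rm p}y+\mathcal Ky$ are bounded by $C\mu_1(\psi)$ for $t\le1$. Integrating in time gives, pointwise in $\xi$,
$$|y(t)|\le C\mu_1(\psi)+(K_{\rm p}+W(1))\int_0^t|y| .$$
Gronwall's inequality proves (6) with $t_{\rm f}=T+t_*$, where $\lambda=0$ on $[0,T]$ and $\lambda(T+t)=G(t)/G(t_*)$.

*Step 2: a trajectory for any integral action.* We send the swarm one lap around the ring, then one lap back, repeatedly. Put
$$h=2\pi/a,\qquad\sigma(t)=(-1)^{\lfloor t/h\rfloor},\qquad X(t)=a\int_0^t\sigma .$$
With $\Phi$ the zero-mean primitive of $\phi$, let
$$b(\xi,t)=\frac{\sigma(t)}a\big[\Phi(\xi)-\Phi(\xi-X(t))\big].$$
At the switching times $X\in\{0,2\pi\}$, so $b$ vanishes there and is continuous. Also
$$b_t+a\sigma b_\xi=\phi,\qquad|\hat b_k|\le b_k^*:=\frac{2|\hat\phi_k|}{a|k|}.$$
The function $b$ is $2h$-periodic in time and satisfies $b(\xi,2h-t)=-b(\xi,t)$. Hence the integral of $\hat b_k$ over any interval has modulus at most $2hb_k^*$.

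Let $\eta(t)=\min(t,1)$. Then $0\le(\mathcal K\eta)'\le W(1)$ and $\mathcal K\eta(T)\ge W(T-1)\to\infty$. Choose $T\ge1$ such that $\delta:=1/\mathcal K\eta(T)\le\bar k^{-2}$. The function $g=\delta\,\mathcal K\eta$ rises monotonically from $0$ to $1$ on $[0,T]$. Define
$$u=gb-\delta\eta\phi .$$
The term $g\phi$ produced by transport cancels the term $-g\phi$ produced by the memory, leaving
$$R=(g'+K_{\rm p}g)b+\mathcal K(gb)-\delta\big(\eta'\phi+K_{\rm p}\eta\phi+a\sigma\eta\phi_\xi\big).$$

We claim that, for every $t\ge0$,
$$\Big|\int_0^{\min(t,T)}w(t-\tau)g(\tau)\hat b_k(\tau)\,d\tau\Big|\le3W(h)\,b_k^* .\tag{11}$$
The range $\tau>t-h$ contributes at most $W(h)b_k^*$. On the remaining range, the weight $w(t-\tau)g(\tau)$ is nondecreasing and lies in $[0,w(h)]$. Its superlevel sets are intervals, so integrating over levels bounds this contribution by $2hw(h)b_k^*\le2W(h)b_k^*$. This proves (11).

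Since $\delta|k|\le1/|k|$ for $0<|k|\le\bar k$, (8) follows. For $T\le t\le T+1$, the number
$$\delta\int_0^Tw(t-\tau)\eta(\tau)\,d\tau=\delta\,\mathcal K\eta(t)-\delta W(t-T)$$
differs from $1$ by at most $\delta W(1)$. Together with (11) and $\delta\|\phi\|_\infty\le\mu_1(\phi)$, this gives (9).

*Step 3: a better trajectory for the PI law.* Take $\sigma\equiv1$ and $p_k=K_{\rm p}+iak$. For $k>0$ let $\nu_k$ be a root of least modulus of $\nu^2+p_k\nu+K_{\rm i}$, and put $\nu_{-k}=\overline{\nu_k}$. The other root has modulus at least $|p_k|/2$, and $\nu_k=-(K_{\rm i}+\nu_k^2)/p_k$. Therefore
$$|\nu_k|\le C/|k|,\qquad|\operatorname{Re}\nu_k|\le C/k^2 .$$

Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Put $T=5\bar k^2$ and $\chi_k(t)=\chi((T-t)/k^2)$. Define $u=Z_t$, where
$$\hat Z_k(t)=-K_{\rm i}^{-1}\hat\phi_k\,\chi_k(t)\exp(\nu_k(t-T)),\qquad k\neq0 .$$
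Then $\mathcal Ku=K_{\rm i}Z$, the left side of (9) is zero, and
$$\hat R_k=-K_{\rm i}^{-1}\hat\phi_k\big[\chi_k''+(2\nu_k+p_k)\chi_k'\big]\exp(\nu_k(t-T)).$$
The exponential is uniformly bounded for $0\le T-t\le4k^2$, and $\chi_k',\chi_k''=O(k^{-2})$. This gives (8).

Finally, $\hat R_k(t)=0$ unless $\frac12\sqrt{T-t}\le|k|\le\sqrt{T-t}$. Only one octave is forced at a time, so $\|J\|_2\le C[\psi]$. ∎

### B. Vacuum and concentration

**Theorem 1 (Fragility).** *Let $K_{\rm p}>0$, let $\mathcal K$ be any integral action, and let $0<\varepsilon<1/2$. Consider (3) from rest.*

*(i) There is a perturbation with $\sup_t\|d\|_{5/2}\le\varepsilon$ under which $\rho$ takes a negative value in finite time.*

*(ii) Let $0<s<2$, or let $s=2$ and $w\equiv K_{\rm i}$. There are a perturbation with $\sup_t\|d\|_s\le\varepsilon$, a time $t_{\rm f}$ and a set $\Omega\subset\mathcal S$ such that $\rho>0$ on $\mathcal S\times[0,t_{\rm f}]$ and*
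$$\int_\Omega\rho^{\rm d}\le\varepsilon N,\qquad\int_\Omega\rho(\cdot,t_{\rm f})\ge(1-\varepsilon)N .$$

*Proof.* Fix $a=\varepsilon/(2C_*)$, which fixes the constant in Lemma 3. We must choose $\psi$ so that $\mu_1(\psi)$ and the bracket in (7) are small.

(i) Take
$$\psi_n(\xi)=-\frac2{\log n}\sum_{k=n}^{n^2}\frac{\cos k\xi}k .$$
Then $\psi_n(0)\le-2$, while
$$\|\psi_n\|_{1/2}^2=O\Big(\frac1{\log n}\Big),\quad\mu_1(\psi_n)=O\Big(\frac1n\Big),\quad\mu_2(\psi_n)=O\Big(\frac1{n^2}\Big),\quad\|\psi_n\|_{3/2}=O\Big(\frac{n^2}{\log n}\Big).\tag{12}$$
For large $n$, (7) gives $\sup_t\|v\|_{5/2}\le2a$, and (6) gives $u(0,t_{\rm f})<-1$.

(ii) Let $\Lambda=32/\varepsilon$, choose an integer $L>\Lambda$, and put
$$\beta=\sqrt{\Lambda/L},\qquad P(\xi)=\prod_{j=0}^{L-1}(1+\beta\cos3^j\xi)>0 .$$
The sums $\sum_j\epsilon_j3^j$ with $\epsilon_j\in\{-1,0,1\}$ are distinct. So $P$ has mean $1$, its Fourier coefficient at $3^j$ is $\beta/2$, and its coefficient at $3^j\pm3^l$ is $\beta^2/4$ for $j\ne l$.

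It follows that the variables $\cos3^j\xi$ are uncorrelated under both $d\xi/2\pi$ and $P\,d\xi/2\pi$. Their means are $0$ and $\beta/2$ respectively, and their variances are at most $1$. For $E=\{\sum_j\cos3^j\xi>\beta L/4\}$, Chebyshev's inequality gives
$$\frac{|E|}{2\pi}\le\frac{16}\Lambda=\frac\varepsilon2,\qquad\frac1{2\pi}\int_EP\ge1-\frac\varepsilon2.\tag{13}$$

Next, write
$$P-1=\sum_{j<L}\beta\cos(3^j\xi)\prod_{l<j}(1+\beta\cos3^l\xi).$$
The $j$-th term has spectrum in $3^j/2<|k|<3^{j+1}/2$ and mean square $(\beta^2/2)(1+\beta^2/2)^j$. An octave meets at most two of these bands, so
$$[P-1]^2\le(\Lambda/L)\exp(\Lambda/2).$$
Fix $L$ so large that $C[P-1]\le a/2$.

Now take $\psi_n(\xi)=P(n\xi)-1$. Then $[\psi_n]=[P-1]$ and
$$\mu_1(\psi_n)=O(n^{-1}),\qquad\|\psi_n\|_{s-2}=O(n^{s-2}),\qquad\mu_2(\psi_n)\|\psi_n\|_{s-1}=O(n^{s-3}).$$
In both cases of (ii), Lemma 3 gives $\sup_t\|v\|_s\le2a$ for large $n$. Since $1+\lambda\psi_n\ge\min P>0$, (6) gives $\rho>0$ on $[0,t_{\rm f}]$ for large $n$. Let $\Omega=\{x:n\xi(x)\in E\}$. As $\rho^{\rm d}dx=N\,d\xi/2\pi$, the mass bounds follow from (6) and (13). ∎

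In case (ii), the Cauchy–Schwarz inequality on $\Omega$ gives
$$\|e(\cdot,t_{\rm f})\|_{L^2}^2\ge\frac{(1-2\varepsilon)^2N\min\rho^{\rm d}}{\varepsilon}.$$
By the log-sum inequality, the Kullback–Leibler divergence used as a performance index in [3] is at least $(1-\varepsilon)\log(1/\varepsilon)-\log2$. Both bounds diverge as the perturbation tends to zero, along solutions on which $U$ remains well defined.

### C. Slowly varying perturbations

The perturbation (10) is switched off abruptly. For the PI law this is unnecessary.

**Theorem 2 (Fragility without switching).** *For the PI law, the perturbation in Theorem 1(i) can be chosen smooth, compactly supported in time, and such that also $\sup_t\|d_t\|_{5/2}\le\varepsilon$.*

*Proof.* Keep $a=\varepsilon/(2C_*)$, and use Step 3 of Lemma 3 on $[0,T]$ with
$$\phi=\frac A{\log n}\sum_{k=n}^{n^2}\frac{\cos(k\xi+\vartheta_k)}k .$$
The explicit formulas show that $u_t$ and $R_t$ also satisfy (8). For fixed $A$, Lemma 1 and (12) then give $\|v-a\|_{5/2}+\|v_t\|_{5/2}\to0$ as $n\to\infty$, uniformly on $[0,T]$ and in the phases $\vartheta_k$. Also $v=a$ near both ends of $[0,T]$.

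Attach smooth, spatially constant ramps between $0$ and $a$ on $[-2,0]$ and $[T,T+2]$, with $|v_t|\le a$. The first ramp leaves the solution at rest, so we may take $-2$ as the initial time.

After time $T$ the modes decouple, and $\mathcal E_k=|\hat u_k|^2+K_{\rm i}|\hat Z_k|^2$ obeys $\mathcal E_k'=-2K_{\rm p}|\hat u_k|^2\ge-2K_{\rm p}\mathcal E_k$. At $T'=T+2$ we thus have $\mathcal E_k\ge\exp(-4K_{\rm p})|\hat\phi_k|^2/K_{\rm i}$. Afterwards $v=0$ and
$$u(\cdot,T'+t)=G'(t)\,u(\cdot,T')-K_{\rm i}G(t)\,Z(\cdot,T').\tag{14}$$
Since $G(t_*)>0$, there is $c=c(K_{\rm p},K_{\rm i})>0$ such that
$$|\hat u_k(T')|+|\hat u_k(T'+t_*)|\ge c|\hat\phi_k| .$$
At one of these two times, $\sum_k|\hat u_k|\ge cA/2$. Each $\hat u_k$ is a fixed complex multiple of $\hat\phi_k$, so we can choose the phases to make every $\hat u_k$ real and nonpositive at that time. With $A=4/c$ we obtain $u\le-2$ at $\xi=0$. ∎

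### Worked example

The mechanism also operates at moderate wavenumbers. Take the uniform target and $0<A<1$. Let $\omega>0$ solve $\omega(\omega+ak)=K_{\rm i}$, and put $\vartheta=kx+\omega t$. Direct substitution shows that
$$u=A\cos\vartheta,\qquad K_{\rm i}Z=(ak+\omega)A\sin\vartheta,\qquad d=a-\frac{K_{\rm p}A\sin\vartheta}{k(1+A\cos\vartheta)}$$
is an exact periodic regime of the PI loop, with integrator state $Z$. Here $|d_x|\le K_{\rm p}A/(1-A)$.

Use the gains $K_{\rm p}=10$ and $K_{\rm i}=0.1$ of [3], with $a=4$, $k=26$ and $A=0.1$. The density is within 10% of the target, but the integral term has amplitude above $10.4$. If $d$ is switched off, (14) and $G(0.7)>0.099$ show that $\rho$ becomes negative within $0.7$ time units. From the same density and under the same perturbation, the proportional law keeps $0.9\le\rho/\rho^{\rm d}\le1.125$ forever, by (5).

## V. Robustness to smoother perturbations

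For the PI law, both exponents in Theorem 1 are optimal.

**Theorem 3 (Bounded error above the thresholds).** *Let $s>2$ and $0\le r<s-2$. There are constants $C_0(s)$ and $C(s,r)$ such that the following holds for every $K_{\rm i}>0$. If $D=\sup_t\|d\|_s$ and $K_{\rm p}\ge C_0D$, the solution of the PI loop from rest satisfies*
$$\sup_{t\ge0}\|e\|_r\le\frac{C\,\|\rho^{\rm d}\|_s\,D}{K_{\rm p}}.\tag{15}$$
*From any smooth initial error, the same bound holds for $\limsup_{t\to\infty}\|e\|_r$. If in addition $d$ is static, then $\|e\|_r\to0$.*

*Proof.* Replace $t$ by $K_{\rm p}t$ and $d$ by $d/K_{\rm p}$, and put $\kappa=K_{\rm i}/K_{\rm p}^2$. The loop becomes
$$e_t=-e-\kappa z-(de)_x+F,\qquad z_t=e,$$
where $F=(\rho^{\rm d}d)_x$. By Lemma 1, $\bar F:=\sup_t\|F\|_{s-1}\le C\|\rho^{\rm d}\|_sD/K_{\rm p}$. We regard $F$ as an input of this linear system, with $d$ fixed.

Take $C_0=2C_s$, so that both estimates of Lemma 2 hold with factor $1/2$. For $Y=(e,z)$ put $|Y|_m^2=\|e\|_m^2+\kappa\|z\|_m^2$. For $|m|\le s-1$,
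$$(|Y|_m^2)_t\le-\|e\|_m^2+2\|F\|_m\|e\|_m\le\|F\|_m^2 .\tag{16}$$

*Step 1: unforced decay.* Suppose $F=0$ after time $\tau$. By (16), each $|Y|_m$ is then nonincreasing, and $\int_\tau^\infty\|e\|_m^2\le|Y(\tau)|_m^2$.

Let $m\in\{s-1,s-2\}$. Since $s>2$, we also have $|m-1|\le s-1$. Using $\|e+(de)_x\|_{m-1}\le\frac32\|e\|_m$, we get
$$(\langle e,z\rangle_{m-1})_t\le\Big(1+\frac2\kappa\Big)\|e\|_m^2-\frac\kappa2\|z\|_{m-1}^2 .$$
Moreover $|\langle e,z\rangle_{m-1}|\le|Y|_m^2/(2\sqrt\kappa)$. With $\gamma=\min(1,\kappa)$, integration and monotonicity give
$$(t-\tau)|Y(t)|_{m-1}^2\le\int_\tau^t|Y|_{m-1}^2\le\frac C\gamma|Y(\tau)|_m^2 .$$
Apply this with $m=s-1$ on the first half of $[\tau,t]$ and with $m=s-2$ on the second half. Interpolating with $|Y(t)|_{s-1}\le|Y(\tau)|_{s-1}$ yields
$$|Y(t)|_{s-1-\theta}\le C\,\big(\gamma(t-\tau)\big)^{-\theta/2}\,|Y(\tau)|_{s-1},\qquad0\le\theta\le2.\tag{17}$$

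*Step 2: summing over the past.* Increasing $r$ if necessary, assume $\theta:=s-1-r\in(1,2]$. Fix $t$, put $T_j=2^j/\gamma$, and extend $F$ by zero to negative times. Split $F$ into its restrictions to $(t-T_0,t]$ and to the intervals $(t-2T_j,t-T_j]$, $j\ge0$.

By (16), the first piece contributes at most $\sqrt{T_0}\,\bar F$ to $|Y(t)|_r$. The response to the $j$-th of the other pieces has $|Y(t-T_j)|_{s-1}\le\sqrt{T_j}\,\bar F$, and then decays according to (17). Since $\theta>1$,
$$|Y(t)|_r\le\frac{\bar F}{\sqrt\gamma}\Big(1+C\sum_{j\ge0}2^{j(1-\theta)/2}\Big)\le\frac{C\bar F}{\sqrt\gamma}.$$

If $\kappa\ge1$, this gives (15). If $\kappa<1$, it gives $\|\kappa z\|_r\le C\bar F$ at all times. The equation for $e$ then yields $(\|e\|_r^2)_t\le-\|e\|_r^2+C\bar F\|e\|_r$, and (15) follows by comparison.

A nonzero initial error adds an unforced solution, which decays by (17). If $d$ is static, then $(e,z-F/\kappa)$ is itself an unforced solution. ∎

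Taking $r=0$ bounds the $L^2$ error for every $s>2$. If $s>5/2$, we may take $r>1/2$. Then (15) bounds $\|e\|_\infty$, and the solution from rest stays positive when $D/K_{\rm p}$ is small. With Theorem 1, this proves the table in Section I.

## VI. Adding a diffusive action

The construction in Section IV exploits the fact that transport grows with the wavenumber while the gains do not. This suggests adding diffusion, a familiar ingredient of density feedback [6]. For $\ell>0$, replace $K_{\rm p}e+\mathcal Ke$ in (2) by
$$(1-\ell^2\partial_x^2)\Big(K_{\rm p}e+K_{\rm i}\int_0^te\,d\tau\Big).\tag{18}$$
The added flux involves only the local gradient of the error and its time integral.

**Theorem 4 (Robust exact rejection).** *For all $K_{\rm p},K_{\rm i},\ell>0$ there are $D_*,c,C>0$ such that, if $D:=D_1+D_2\le D_*$, solutions with smooth initial data under (18) satisfy*
$$\|e(\cdot,t)\|_1\le C\exp(-ct)\|e(\cdot,0)\|_1+CD\|\rho^{\rm d}\|_1 .$$
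*If in addition $d$ is static, then $\|e\|_1\to0$ exponentially.*

*Proof.* Put $B=K_{\rm p}(1-\ell^2\partial_x^2)$ and $\alpha=K_{\rm i}/K_{\rm p}$. The loop reads
$$e_t=-Be-y+F,\qquad y_t=\alpha Be,\qquad y(\cdot,0)=0,$$
where now $F=[(\rho^{\rm d}-e)d]_x$. For small $\beta>0$, the functional
$$\mathcal V=\langle Be,e\rangle_0+\alpha^{-1}\|y\|_0^2+2\beta\langle e,y\rangle_0$$
is equivalent to $\|e\|_1^2+\|y\|_0^2$. Its derivative is
$$\mathcal V_t=-2\|Be\|_0^2-2\beta\|y\|_0^2-2\beta\langle Be,y\rangle_0+2\alpha\beta\langle Be,e\rangle_0+2\langle F,Be+\beta y\rangle_0 .$$
We have $\langle Be,e\rangle_0\le\|Be\|_0^2/K_{\rm p}$. If $\beta(1+2\alpha/K_{\rm p})\le1$, the first four terms therefore sum to at most $-\|Be\|_0^2-\beta\|y\|_0^2$. Hence $\mathcal V_t\le-4c\mathcal V+C\|F\|_0^2$ for some $c>0$.

Since $\|F\|_0\le D(\|\rho^{\rm d}\|_1+\|e\|_1)$, for small $D_*$ we obtain $\mathcal V_t\le-2c\mathcal V+CD^2\|\rho^{\rm d}\|_1^2$. This proves the first claim. For static $d$, replace $y$ by $y-(\rho^{\rm d}d)_x$. Then $F$ becomes $-(de)_x$, and the same computation gives $\mathcal V_t\le-2c\mathcal V$. ∎

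As $H^1$ embeds in $L^\infty$, the density stays positive when the initial error and $D$ are small.

## VII. Conclusions

For static, smooth, positive targets, a pointwise integral action destroys the tolerance of continuification control to perturbations of small amplitude and slope. Neither retuning the gains nor using a fractional integrator prevents this. For the PI law, the exact Sobolev thresholds are $s=2$ for the $L^2$ error and $s=5/2$ for positivity, and both endpoints are fragile. A diffusive term restores robustness to small perturbations and keeps exact rejection of static ones.

Like (1), these results concern the macroscopic model. As $\varepsilon$ decreases, our perturbations need shorter wavelengths and longer times, and the failures they cause occur at finite times, not in steady state. A finite swarm with a density estimator resolves only a limited range of wavelengths. We have not determined how its robustness margin depends on $N$.
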